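\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}

\title{Pinning of switching times in optimal control of hybrid systems with sliding modes, and a sharp smoothing threshold for dry friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies direct methods for Filippov systems with one switching surface, in which switching times are located accurately and controls are piecewise constant on $N$ intervals of length $h$. We show that accurate switch detection does not make such methods consistent. Suppose that an optimal control is transversal, normal and stable, satisfies a strict minimum condition, and jumps at $\ell\ge1$ of its transitions. Then, even with exact integration, the discretized problem has at least $cN^\ell$ local minimizers. They have $\ell$ transition times pinned to grid nodes, and their costs fill an interval above the optimal value as $N\to\infty$. Next, we add a penalty $\frac\varepsilon2\int|u'|^2$. Under uniform transversality and a nondegeneracy condition, the pinned minimizers survive whenever $\varepsilon=O(h^2)$. For control-affine systems of dry friction type, with a cost convex in the control and a free or penalized endpoint, this threshold is sharp. If $\varepsilon\to0$ and $\varepsilon/h^2\to\infty$, every $L^1$ accumulation point of Clarke stationary points satisfies the hybrid minimum principle with a constant Hamiltonian. The last result needs no assumption on the number or transversality of the switchings.
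\end{abstract}

\section{Introduction}

Direct methods for discontinuous control systems have to deal with switching times. Stewart and Anitescu \cite{SA} showed that the derivatives of a fixed step simulation have errors which do not decrease with the step size. The artificial local minima that result are studied in \cite{NAD}. Procedures with switch detection avoid these errors. Pytlak and Suski \cite{PS1,PS2} combine the RADAU IIA scheme with event location, describe sliding motion by index 2 DAEs, and show that the discrete reduced gradients converge. Nurkanovi\'c et al.\ \cite{FESD} prove convergence of the sensitivities for finite elements with switch detection.

These gradient estimates concern the integrator, for a given control. The question behind them is whether the controls returned by the optimizer approach solutions, or at least extremals, of the continuous problem when the control grid is refined. We show that they need not, however accurate the integrator is, and we determine a remedy.

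Consider the system
\begin{equation}\label{sys}
x'=\begin{cases}f^1(x,u),& g(x)<0,\\ f^2(x,u),& g(x)>0,\end{cases}\qquad x(0)=x_0,
\end{equation}
whose solutions are understood in the sense of Filippov \cite{Fil} on the surface $\Sigma=\{g=0\}$. Controls belong to the set $\cU$ of measurable functions on $[0,t_f]$ with values in a convex compact set $U\subset\R^{n_u}$. The problem is
\begin{equation}\label{ocp}
\min_{u\in\cU}\ J(u)=\phi(x(t_f))+\int_0^{t_f}L(x,u)\,dt\qquad\text{subject to}\quad\psi(x(t_f))=0 .
\end{equation}
The endpoint constraint may be absent. Unless stated otherwise, all data are of class $C^3$.

Let $h=t_f/N$ and $t_k=kh$. Let $\cU_N\subset\cU$ consist of the controls with a constant value $u_k$ on each cell $I_k=[t_k,t_{k+1})$. For $\gamma\ge0$ put
\begin{equation}\label{pen}
R_\gamma(u)=\frac{\gamma h}{2}\sum_{k=0}^{N-2}|u_{k+1}-u_k|^2,\qquad J_\gamma=J+R_\gamma .
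\end{equation}
The term $R_\gamma$ is the discrete form of $\frac\varepsilon2\int|u'|^2dt$ with $\varepsilon=\gamma h^2$. Problem $\mathbf P_N^\gamma$ is to minimize $J_\gamma$ over $\cU_N$ subject to the endpoint constraint, with \eqref{sys} solved exactly. Thus $\mathbf P^0_N$ is the problem seen by a procedure with a fixed control grid and perfect switch detection.

The difficulty has a simple source. When the trajectory crosses $\Sigma$, the Hamiltonian changes from a function $H^-$ of the control to a function $H^+$, and its minimizer usually jumps from $u^-$ to $u^+$. The hybrid minimum principle (see \cite{DK}) determines the crossing time by the equation
\begin{equation}\label{hc0}
H^-(u^-)=H^+(u^+).
\end{equation}
Now let the crossing take place at a grid node. A small perturbation which delays it makes $u^+$ act in the old mode, and one which advances it makes $u^-$ act in the new mode. Neither is profitable as long as
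\begin{equation}\label{pin0}
H^-(u^+)>H^+(u^+)\qquad\text{and}\qquad H^+(u^-)>H^-(u^-).
\end{equation}
These inequalities do not involve $h$, and they hold for a whole interval of crossing times. The optimizer therefore does not see equation \eqref{hc0}.

Related effects are known elsewhere. Pinning of an interface by a lattice goes back to Peierls \cite{Pei}, and weak minimizers which violate the second corner condition appear in Ericksen's bar \cite{Eri}. Braides and Yip \cite{BY} study the competition between mesh size and layer width for discretized phase field energies. For systems with collisions, Hu et al.\ \cite{Hu} observe that the adjoint jump changes abruptly when the event time passes a discontinuity of the control, and report that gradient methods are less accurate than their indirect method. We are not aware of earlier theorems on spurious minima caused by the control grid under exact switch detection, or on the threshold which removes them.

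Section \ref{secReg} states the hypotheses and proves three lemmas. In Section \ref{secPin} we show, under these hypotheses, that every choice of nodes near the jumps of an optimal control produces a local minimizer of $\mathbf P_N^0$. Crossings, entries into sliding motion and exits from it are all covered. Section \ref{secBetween} gives converse results under a controllability condition. Section \ref{secPen} treats the penalty \eqref{pen}, first for bounded $\gamma$ and then, for systems of dry friction type, for $\gamma\to\infty$. Section \ref{secEx} solves two examples in closed form and shows that the condition $\gamma\to\infty$ is necessary and sufficient for consistency in that class.

\section{Regular controls and their adjoint equations}\label{secReg}

Put $a^i(x,v)=g_x(x)f^i(x,v)$ for $i=1,2$. Where $a^1>a^2$, the sliding vector field is
\[
f^0=\frac{a^1f^2-a^2f^1}{a^1-a^2}.
\]
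It satisfies $g_xf^0=0$, also off $\Sigma$. We use the disjoint open sets
\[
O^0=\{a^1>0>a^2\},\qquad O^1=\{a^1<0,\ a^2<0\},\qquad O^2=\{a^1>0,\ a^2>0\}.
\]
If $x\in\Sigma$ and $(x,v)\in O^q$, the control $v$ continues the trajectory in mode $q$.

Fix a sequence of modes $q_0,\dots,q_m\in\{0,1,2\}$ with $q_{j-1}\ne q_j$. Transition $j$ is an \emph{exit} if $q_{j-1}=0$, an \emph{entry} if $q_j=0$, and a \emph{crossing} otherwise. Let $\cA$ be the set of entries and crossings. Given $u$ and times $0=s_0<s_1<\dots<s_m<s_{m+1}=t_f$, let $x^{s,u}$ be the continuous solution of
\[
x'=f^{q_j}(x,u)\quad\text{on the arc }(s_j,s_{j+1}),\qquad x(0)=x_0 .
\]
Let $\Phi(s,u)$ be its cost. Let $G(s,u)\in\R^{n_G}$ collect the numbers $G_j=g(x^{s,u}(s_j))$, $j\in\cA$, and the vector $\psi(x^{s,u}(t_f))$. Vectors of times are measured in the maximum norm.

We call the pair $(s,u)$ \emph{regular} if $x=x^{s,u}$ has the following properties.
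\begin{itemize}
\item[(R1)] For $t\in[0,t_f]\setminus\{s_1,\dots,s_m\}$, the number $g(x(t))$ is zero in mode $0$, negative in mode $1$ and positive in mode $2$.
\item[(R2)] Up to null sets, $(x(t),u(t))$ stays in a compact subset of $O^0$ on the sliding arcs. It stays in a compact subset of $O^{q_j}$ in a two-sided neighborhood of $s_j$ if $j\in\cA$, and in a right neighborhood of $s_j$ if $j$ is an exit.
\end{itemize}

\begin{lemma}\label{lemReg}
Let $(s,u)$ be regular. Then $x^{s,u}$ is the only Filippov solution for $u$. Every pair $(s',u')$ which is sufficiently close to $(s,u)$ in $\R^m\times L^\infty$ and satisfies
\begin{equation}\label{compat}
s_j'=s_j\quad(j\notin\cA),\qquad G_j(s',u')=0\quad(j\in\cA)
\end{equation}
is regular. Every $u'$ sufficiently close to $u$ in $L^\infty$ belongs to such a pair, and $|s'-s|\le C\|u'-u\|_\infty$. The constant depends only on bounds for the data and on the compact sets in {\rm(R2)}.
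\end{lemma}

\begin{proof}
Off $\Sigma$ the equation is locally Lipschitz. In $O^1$ and $O^2$ the function $g$ is strictly monotone along every Filippov solution. In $O^0$ the function $|g|$ decreases off $\Sigma$, so a solution cannot leave $\Sigma$, and its velocity there is $f^0$. This gives uniqueness.

Property (R2) persists for $(s',u')$ because the exit times do not move and the other neighborhoods are two-sided. On sliding arcs (R1) follows from \eqref{compat} and $g_xf^0=0$. On the other arcs it follows from strict monotonicity of $g$ near the transitions and from uniform closeness of the trajectories elsewhere.

Finally, $G_j$ is a Lipschitz function of $s_1,\dots,s_j$ and $u$ only. Its derivative in $s_j$ is $a^{q_{j-1}}$, which by (R2) has a fixed sign and is bounded away from zero. Hence \eqref{compat} can be solved successively for $s'_1,s'_2,\dots$, with the stated estimate.
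\end{proof}

In this situation we call $u$ a regular control and write $s=s(u)$. Then $J(u)=\Phi(s(u),u)$, and $J$ is well defined near $u$.

Given a multiplier $\pi=((\pi_j)_{j\in\cA},\pi_\psi)$, the adjoint variable of $\Phi+\pi G$ is the row vector defined by
\begin{equation}\label{adj}
-\lambda'=L_x+\lambda f^{q_j}_x,\qquad \lambda(t_f)=\phi_x+\pi_\psi\psi_x,\qquad
\lambda(s_j^-)=\lambda(s_j^+)+\pi_jg_x(x(s_j)),
\end{equation}
where $\pi_j=0$ at exits. Let $H(t,v)=L(x(t),v)+\lambda(t)f^{q_j}(x(t),v)$ on the $j$th arc. The usual integration by parts gives
\begin{align}
(\Phi+\pi G)(s,u')-(\Phi+\pi G)(s,u)&=\int_0^{t_f}\bigl[H(t,u')-H(t,u)\bigr]dt+O(\|u'-u\|_1^2),\label{du}\\
\frac{\partial}{\partial s_j}(\Phi+\pi G)(s,u)&=H(s_j^-,u(s_j))-H(s_j^+,u(s_j)).\label{ds}
\end{align}
Formula \eqref{ds} holds for almost every $s_j$. For a step control it also gives the one-sided derivatives at a node, with the corresponding one-sided value of $u$.

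Now fix a regular pair $(\bar s,\bar u)$ with $G(\bar s,\bar u)=0$ and trajectory $\bar x$, and fix a multiplier $\bar\pi$. Put $\Lambda=\Phi+\bar\pi G$. Let $H_j(t,v)$ be the corresponding Hamiltonian on $[\bar s_j,\bar s_{j+1}]$, extended continuously so that it is constant in $t$ on each side of this interval. Put
\[
H_j^-(v)=H_{j-1}(\bar s_j,v),\qquad H_j^+(v)=H_j(\bar s_j,v),\qquad D_j=H_j^--H_j^+ .
\]
We make the following hypotheses.

\begin{itemize}
\item[\bf(H1)] \emph{Strict minimum condition.} On the $j$th arc, $\bar u(t)$ minimizes $H_j(t,\cdot)$ over $U$ for almost every $t$. The functions $H_j^\pm$ have unique minimizers $u_j^\pm$ over $U$. On each closed sliding arc, $a^1>a^2$ at $(\bar x(t),v)$ for all $v\in U$, and $(\bar x(t),v)\in O^0$ for all minimizers $v$ of $H_j(t,\cdot)$.
\end{itemize}
Under (H1), $\Phi$ and $G$ are defined and Lipschitz near $(\bar s,\bar u)$ in $\R^m\times L^1$, for controls with values in or near $U$. The essential one-sided limits of $\bar u$ at $\bar s_j$ are $u_j^\pm$. Let
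\[
\cB=\{j:\ u_j^-\ne u_j^+\}
\]
be the set of transitions at which the control jumps. By (R2) it contains all exits.

\begin{itemize}
\item[\bf(H2)] \emph{Normality.} If $\pi_0\ge0$ and $(\pi_0\Phi_u+\pi G_u)(\bar s,\bar u)(w-\bar u)\ge0$ for all $w\in\cU$, then $\pi=\pi_0\bar\pi$.
\item[\bf(H3)] \emph{Transition conditions.} We have $D_j(u_j^-)<0<D_j(u_j^+)$ for $j\in\cA\cap\cB$, and $D_j(u_j^+)=0$ for $j\notin\cB$.
\item[\bf(H4)] \emph{Stability.} There is $\rho>0$ with the following property. If $u^i\in\cU$, $\|u^i-\bar u\|_1\le\rho$, $|s^i-\bar s|\le\rho$,
\[
G(s^i,u^i)\to0,\qquad\limsup\Phi(s^i,u^i)\le J(\bar u),
\]
and $s^i_j\to\bar s_j$ for $j\in\cB$, then $(s^i,u^i)\to(\bar s,\bar u)$ in $\R^m\times L^1$.
\end{itemize}

The inequalities in (H3) are \eqref{pin0}. By uniqueness of $u_j^\pm$, hypothesis (H3) follows from continuity of the Hamiltonian,
\begin{equation}\label{hc}
H_j^-(u_j^-)=H_j^+(u_j^+),\qquad j=1,\dots,m .
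\end{equation}
We call $\bar u$ a \emph{stable solution} if (H1), (H2) and \eqref{hc} hold, and (H4) holds even without the requirement that $s^i_j\to\bar s_j$ for $j\in\cB$. By compactness, the last condition is met whenever $(\bar s,\bar u)$ is a strict local minimizer of $\Phi$ on $\{G=0\}$ in the weak$^*$ topology of relaxed controls. No second order condition is imposed, and bang-bang arcs are allowed.

Define
\[
\mathcal H(s,u)=\sum_{j=0}^m\int_{s_j}^{s_{j+1}}H_j(t,u(t))\,dt .
\]

\begin{lemma}\label{lemExp}
Assume {\rm(H1)}. For every $\eta>0$, the function $\Lambda-\mathcal H$ is Lipschitz with constant $\eta$ in some neighborhood of $(\bar s,\bar u)$ in $\R^m\times L^1$.
\end{lemma}

\begin{proof}
Let $(s,u)\to(\bar s,\bar u)$. By Gronwall's inequality, the Hamiltonian of $(s,u,\bar\pi)$ on the $j$th arc differs from $H_j$ by a quantity which tends to zero uniformly, together with its derivative in $v$. Now change $u$ and use \eqref{du}, and then change the times one at a time and use \eqref{ds}.
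\end{proof}

The next lemma restores the constraints at a negligible cost in the Lagrangian. We write $w_N\in\cU_N$ for the cell averages of $w\in\cU$. Then $w_N\to w$ in $L^1$ and, for bounded $\gamma$,
\begin{equation}\label{Rav}
R_\gamma(w_N)\le\frac\gamma2\int_0^{t_f-h}|w(t+h)-w(t)|^2dt\to0 .
\end{equation}

\begin{lemma}\label{lemRes}
Assume {\rm(H1)} and {\rm(H2)}, and let $\Gamma,\eta>0$. There are $\delta,C>0$ such that, if $h\le\delta$, $\gamma\le\Gamma$, $u\in\cU_N$ and $|s-\bar s|+\|u-\bar u\|_1\le\delta$, then some $\tilde u\in\cU_N$ satisfies
\begin{gather*}
G(s,\tilde u)=0,\qquad\|\tilde u-u\|_\infty\le C|G(s,u)|,\\
\Phi(s,\tilde u)+R_\gamma(\tilde u)\le\Lambda(s,u)+R_\gamma(u)+\eta|G(s,u)| .
\end{gather*}
\end{lemma}

\begin{proof}
We use the $\ell^1$ norm in $\R^{n_G}$. With derivatives taken at $(\bar s,\bar u)$, consider the convex cone
\[
\bigl\{\kappa\bigl(\Lambda_u(w-\bar u)+\theta,\ G_u(w-\bar u)\bigr):\ \kappa,\theta\ge0,\ w\in\cU\bigr\}.
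\]
If $(\pi_0,\beta)$ is nonnegative on it, then $\pi_0\ge0$ and $(\pi_0,\pi_0\bar\pi+\beta)$ satisfies the inequality in (H2), so $\beta=0$. Hence the closure of the cone contains $[0,\infty)\times\R^{n_G}$, and the cone itself contains $(0,\infty)\times\R^{n_G}$. We can therefore choose $w^{i,\pm}\in\cU$ and a common $\kappa>0$ such that
\[
\kappa G_u(w^{i,\pm}-\bar u)=\pm e_i,\qquad\kappa\Lambda_u(w^{i,\pm}-\bar u)\le\eta/6,\qquad i=1,\dots,n_G .
\]
For $\kappa|z|\le1$ put
\[
u_z=u+\kappa\sum_i|z_i|\bigl(w_N^{i,\operatorname{sign}z_i}-u\bigr)\in\cU_N .
\]
If $\delta$ and $|z|$ are small, continuity of the derivatives gives
\[
|G(s,u_z)-G(s,u)-z|\le|z|/2,\qquad\Lambda(s,u_z)-\Lambda(s,u)\le\eta|z|/3 .
\]
Convexity of $R_\gamma$ and \eqref{Rav} give $R_\gamma(u_z)-R_\gamma(u)\le\eta|z|/6$. The map $z\mapsto z-G(s,u_z)$ sends the ball $|z|\le2|G(s,u)|$ into itself. By Brouwer's theorem it has a fixed point $z$, and we take $\tilde u=u_z$.
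\end{proof}

The directions $\kappa(w_N^{i,+}-u)$ also show that $G_u(s,u)$ has a right inverse with values in the step functions, bounded in $L^\infty$ uniformly in $N$.

\section{Pinning of transition times}\label{secPin}

\begin{theorem}\label{thmPin}
Assume {\rm(H1)--(H4)} and $\cB\neq\emptyset$. The following holds for every sufficiently small $c>0$. Let $N\ge1/c$ and $0\le\gamma\le c$, and let $\tau=(\tau_j)_{j\in\cB}$ be any grid nodes with $|\tau_j-\bar s_j|\le c$. Then $\mathbf P_N^\gamma$ has a regular local minimizer $u^\tau$ with
\[
s_j(u^\tau)=\tau_j\qquad\text{for all }j\in\cB .
\]
It has the following properties.
\begin{itemize}
\item[(i)] It has a compact neighborhood $W^\tau$ in the feasible set, consisting of regular controls, on which
\begin{equation}\label{sharp}
J_\gamma(u^\tau)+c\sum_{j\in\cB}|s_j(u)-\tau_j|\le J_\gamma(u)\le J_\gamma(u^\tau)+c^2h/2 .
\end{equation}
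The second inequality is an equality on the relative boundary of $W^\tau$.
\item[(ii)] If $N\to\infty$ and $\tau_j\to\bar s_j$ for $j\in\cB$, then $s(u^\tau)\to\bar s$, $u^\tau\to\bar u$ in $L^1$, and $J_\gamma(u^\tau)\to J(\bar u)$.
\item[(iii)] If $\cA\cap\cB\ne\emptyset$, the map $u\mapsto(J(u),\psi(x(t_f)))$ on $\R^{Nn_u}$ is not differentiable at $u^\tau$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\cS$ be the compact set of pairs $(s,u)$ with $u\in\cU_N$ such that
\begin{gather}
G(s,u)=0,\qquad|s-\bar s|\le\rho,\qquad\|u-\bar u\|_1\le\rho,\notag\\
s_j=\tau_j\quad(j\notin\cA),\qquad|s_j-\tau_j|\le ch\quad(j\in\cA\cap\cB).\label{box}
\end{gather}
On $\cS$ we minimize a cost which rewards leaving the nodes:
\[
E(s,u)=\Phi(s,u)+R_\gamma(u)-c\sum_{j\in\cB}|s_j-\tau_j| .
\]
Let $E_*$ be the minimum, and call a point of $\cS$ \emph{low} if $E\le E_*+c^2h$. We claim that, for small $c$:
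\begin{itemize}
\item[(a)] $\cS$ is nonempty, and all low points are regular and lie within $\rho/2$ of $(\bar s,\bar u)$;
\item[(b)] all minimizers of $E$ satisfy $s_j=\tau_j$ for $j\in\cB$.
\end{itemize}
It suffices to verify this eventually along an arbitrary sequence of admissible $(c,N,\gamma,\tau)$ with $c\to0$ and of low points $(s,u)$. We omit the index of the sequence.

\emph{Step 1: convergence.} Apply Lemma \ref{lemRes} to $\bar u_N$, with the times $\tau_j$ for $j\in\cB$ and $\bar s_j$ for $j\notin\cB$. By \eqref{Rav}, this gives a point of $\cS$ with $E\le J(\bar u)+o(1)$. Since $R_\gamma\ge0$, low points satisfy $\limsup\Phi\le J(\bar u)$. By (H4), $(s,u)\to(\bar s,\bar u)$.

\emph{Step 2: comparison.} Let $u'\in\cU_N$, let $s'$ satisfy \eqref{box}, and suppose that
\[
\Delta=|s'-s|+\|u'-u\|_1\to0 .
\]
Then $|G(s',u')|\le C\Delta$. Lemma \ref{lemRes} turns $(s',u')$ into a point of $\cS$, at which $E\ge E_*$. The number $\eta$ in Lemmas \ref{lemExp} and \ref{lemRes} is arbitrary, and $c\Delta=o(\Delta)$. Therefore
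\begin{equation}\label{comp}
\mathcal H(s',u')+R_\gamma(u')\ge\mathcal H(s,u)+R_\gamma(u)-o(\Delta)-\bigl(E(s,u)-E_*\bigr).
\end{equation}

\emph{Step 3: regularity.} Keep $s$ fixed and change $u$ on one cell $I_k$. Then $\Delta=O(h)$, the penalty changes by $O(\gamma h)=o(h)$, and $E-E_*=o(h)$. By \eqref{comp}, $u_k$ minimizes the mean over $I_k$ of the integrand of $\mathcal H$, up to an error $o(1)$. The error is uniform in $k$, since the cell may be chosen arbitrarily along the sequence.

There are three kinds of cells. A cell may lie in one arc. It may contain a time $s_j$ with $j\in\cB$, and then all but a fraction $c$ of it lies in one arc. Or it may contain a time $s_j$ with $j\notin\cB$, and then all convex combinations of $H_j^-$ and $H_j^+$ have the same unique minimizer. In each case, every limit point $(t,v)$ of pairs $(t_k,u_k)$, taken over cells with midpoint in the $j$th arc, satisfies
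\begin{equation}\label{argmin}
t\in[\bar s_j,\bar s_{j+1}],\qquad v\in\operatorname*{argmin}_UH_j(t,\cdot).
\end{equation}
The set \eqref{argmin} is compact, and its sections at the transition times are the points $u^\pm_j$. No cell is split by an exit. Thus (H1) and regularity of $(\bar s,\bar u)$ imply that (R2) eventually holds for $(s,u)$, with fixed compact sets and neighborhoods of fixed length. Since $G(s,u)=0$ and the trajectories converge uniformly, (R1) follows as in Lemma \ref{lemReg}. This proves (a).

\emph{Step 4: pinning.} Let $(s,u)$ be minimizers, and suppose that $s_j>\tau_j$ along a subsequence, for some $j\in\cA\cap\cB$. Let $v$ be a limit point of the values of $u$ on $[\tau_j,\tau_j+h)$. Move $s_j$ to $\tau_j$ and keep everything else fixed. Then $\Delta=s_j-\tau_j$, and $\mathcal H$ changes by $-\Delta(D_j(v)+o(1))$. So \eqref{comp} gives
\begin{equation}\label{Dneg}
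D_j(v)\le0 .
\end{equation}
But $v=u_j^+$ by \eqref{argmin}, and this contradicts (H3). In the same way, $s_j<\tau_j$ would give $D_j(u_j^-)\ge0$. This proves (b).

\emph{Step 5: proof of {\rm(i)} and {\rm(ii)}.} Fix a small $c$, and let $u^\tau$ be the control of a minimizer of $E$. By (a) and (b) it is regular, and $J_\gamma(u^\tau)=E_*$. Let $W^\tau$ consist of the controls of those points of $\cS$ at which $\Phi+R_\gamma\le E_*+c^2h/2$. This set is compact. The points in question are low, hence regular, and $E\ge E_*$ gives \eqref{sharp}.

In particular $|s_j(u)-\tau_j|\le ch/2$ on $W^\tau$. Thus none of the inequalities in the definition of $\cS$ is active there. By Lemma \ref{lemReg}, if $u\in W^\tau$ and $J_\gamma(u)<E_*+c^2h/2$, then all feasible controls near $u$ belong to $W^\tau$. This proves (i) and local minimality. The argument of Step 1 also applies when $c$ is fixed, $N\to\infty$ and $\tau_j\to\bar s_j$, and it gives (ii).

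\emph{Step 6: proof of {\rm(iii)}.} We again argue along a sequence with $c\to0$. Put $u=u^\tau$ and $s=s(u)$, and fix $j\in\cA\cap\cB$. Choose uniformly bounded step functions $\chi$ such that the component $j$ of $G_u(s,u)\chi$ is $1$ and the other components vanish. For a fixed term of the sequence, put $s^\sigma=s(u+\sigma\chi)$ and let $\sigma\to0$. Solving \eqref{compat} successively gives $s_i^\sigma-s_i=o(\sigma)$ for $i<j$, and then
\[
|s_j^\sigma-s_j|\ge|\sigma|/C,\qquad|s^\sigma-s|\le C|\sigma|,
\]
with $C$ independent of the term.

By \eqref{argmin} and (H3), moving $s_i$ to $s_i^\sigma$ increases $\mathcal H$ by at least a fixed positive multiple of $|s_i^\sigma-s_i|$ if $i\in\cA\cap\cB$. If $i\notin\cB$, the change divided by $|s_i^\sigma-s_i|$ tends to zero along the sequence. Consider the function
\[
K(u')=J(u')+\bar\pi_\psi\psi(x(t_f))=\Lambda(s(u'),u').
\]
By Lemma \ref{lemExp} there is $\kappa>0$ such that, for all late terms,
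\[
K(u+\sigma\chi)-K(u)\ge\sigma\Lambda_u(s,u)\chi+\kappa|\sigma|+o(\sigma).
\]
This holds for both signs of $\sigma$, so $K$ is not differentiable at $u$.
\end{proof}

Theorem \ref{thmPin} does not assume \eqref{hc}. By (ii), any control satisfying (H1)--(H4) with $\cB\ne\emptyset$ is a limit of local minimizers, whether or not its Hamiltonian is continuous. At exits no relation between the two Hamiltonians is required at all. Applied to a true solution, the theorem gives the following.

\begin{corollary}\label{corMany}
Let $\bar u$ be a stable solution which jumps at $\ell\ge1$ transitions. There are $c_0,\Delta_0>0$ such that $\mathbf P^0_N$ has at least $c_0N^\ell$ local minimizers for all large $N$, and every number in $[J(\bar u),J(\bar u)+\Delta_0]$ is a limit of local minimum values of $\mathbf P_N^0$ as $N\to\infty$.
\end{corollary}

\begin{proof}
For large $N$ there are at least $(c/h)^\ell$ admissible tuples $\tau$, and they give distinct minimizers.

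By (ii) we can fix $c'\in(0,c)$ such that, for large $N$ and $\max_j|\tau_j-\bar s_j|\le c'$, the pair $(s(u^\tau),u^\tau)$ lies within $\min\{\delta,\rho\}/2$ of $(\bar s,\bar u)$. Here $\delta$ is given by Lemma \ref{lemRes} for $\eta=1$. Let $\tau'$ differ from $\tau$ by one grid step. Move the corresponding time and apply that lemma. The result lies in the set $\cS$ for $\tau'$, so $J(u^{\tau'})\le J(u^\tau)+Ch$. The roles of the two tuples can be exchanged.

Stability gives $\Delta_0>0$ such that $J(u^\tau)>J(\bar u)+\Delta_0$ whenever $\max_j|\tau_j-\bar s_j|\ge c'/2$. For the tuple nearest to $\bar s$ we have $J(u^\tau)\to J(\bar u)$. A chain of neighboring tuples from the latter to one of the former has costs which come within $o(1)$ of every number in the interval.
\end{proof}

These minima survive numerical integration. Suppose that there is no endpoint constraint. Let $\tilde J$ be a lower semicontinuous approximation of $J$ with $|\tilde J-J|<c^2h/4$ on $W^\tau$. A minimizer of $\tilde J$ over $W^\tau$ satisfies $J<J(u^\tau)+c^2h/2$. It is therefore interior to $W^\tau$, and is a local minimizer of $\tilde J$. The sets $W^\tau$ are disjoint. Hence any integrator whose computed cost is lower semicontinuous, with uniform error $o(h)$, retains $c_0N^\ell$ local minimizers.

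\section{Transitions between the grid nodes}\label{secBetween}

One might hope for other local minimizers near $\bar u$ whose transitions fall inside the cells, so that the reduced gradient exists. We now exclude them, and show that the inequalities in (H3) are close to necessary. We use two more hypotheses.

\begin{itemize}
\item[\bf(H5)] The operator $G_u(\bar s,\bar u)$ maps the bounded functions which vanish outside $\Omega=\{t:\bar u(t)\in\operatorname{int}U\}$ onto $\R^{n_G}$.
\item[\bf(H6)] The set $U$ is a polytope. If $j\in\cA\cap\cB$, $v\in U$ and $D_j(v)=0$, then $D_j'(v)y\ne0$ for some $y$ parallel to the smallest face of $U$ containing $v$.
\end{itemize}

Under (H1), hypothesis (H5) implies (H2), because the switching function of any multiplier vanishes on $\Omega$. Hypothesis (H6) says that zero is a regular value of $D_j$ on every face. At a crossing of a control-affine system $D_j$ is affine, and (H6) only requires $D_j\neq0$ at the vertices of $U$.

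\begin{theorem}\label{thmConv}
Assume {\rm(H1)} and {\rm(H5)}. For a sequence $N\to\infty$, let $u^N$ be regular local minimizers of $\mathbf P_N^0$ with the modes $q_0,\dots,q_m$, such that $s(u^N)\to\bar s$ and $u^N\to\bar u$ in $L^1$.
\begin{itemize}
\item[(i)] If $j\in\cA$ and $H_j^\pm$ are convex on $U$, then $D_j(u_j^-)\le0\le D_j(u_j^+)$.
\item[(ii)] If {\rm(H6)} holds, then for large $N$ all the times $s_j(u^N)$ with $j\in\cB$ are grid nodes.
\end{itemize}
\end{theorem}

\begin{proof}
Write $u=u^N$ and $s=s(u)$. Exits of a regular step control occur at nodes by (R2), so we fix $j\in\cA$. Let $s_j\in I_k$. We pass to a subsequence with $u_k\to v$ and $(s_j-t_k)/h\to\theta$.

Choose bounded $\chi^i$ which vanish outside $\Omega$ and satisfy $G_u(\bar s,\bar u)\chi^i=e_i$. Let $\hat\chi^i$ be the cell averages of $\chi^i$, set to zero on $I_k$ and wherever $u\notin\operatorname{int}U$. Since $u\to\bar u$ in measure, $\hat\chi^i\to\chi^i$ in $L^1$. Consider the variations
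\[
s_j+\sigma\in[t_k,t_{k+1}],\qquad u+y\mathbf 1_{I_k}+\sum_iz_i\hat\chi^i,\qquad u_k+y\in U,
\]
with the other times fixed. The functions $\Phi$ and $G$ are $C^2$ in $(\sigma,y,z)$, and $G_z$ tends to the identity. By Lemma \ref{lemReg}, every small solution of $G=0$ is a feasible control with $J=\Phi$.

We eliminate $z$ by the implicit function theorem. The first derivatives of the resulting cost at the origin are those of $\mathcal L=\Phi+\pi^NG$, where $\pi^N=-\Phi_zG_z^{-1}$. By (H1), $\Lambda_u(\bar s,\bar u)\chi^i=0$, and so $\pi^N\to\bar\pi$.

(i) Local minimality gives $\mathcal L_\sigma\ge0$, hence $D_j(v)\ge0$ by \eqref{ds}. It also gives $h^{-1}\mathcal L_y(w-u_k)\ge0$ for all $w\in U$. In the limit, $v$ minimizes the convex function
\[
\theta H_j^-+(1-\theta)H_j^+=H_j^++\theta D_j .
\]
If $\theta=0$, then $v=u_j^+$. If $\theta>0$, then
\[
H_j^+(v)+\theta D_j(v)\le H_j^+(u_j^+)+\theta D_j(u_j^+)\le H_j^+(v)+\theta D_j(u_j^+).
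\]
In both cases $D_j(u_j^+)\ge D_j(v)\ge0$. The other inequality is obtained symmetrically, from the cell with $s_j\in(t_k,t_{k+1}]$.

(ii) Let $j\in\cA\cap\cB$ and suppose that $s_j>t_k$ along a subsequence. Then $\mathcal L_\sigma=0$, so $D_j(v)=0$. We may assume that all $u_k$ lie in the relative interior of one face $F$. The smallest face containing $v$ lies in $F$, so (H6) gives a vector $y$ parallel to $F$ with $D'_j(v)y=-1$. The second order necessary condition says that the Hessian of $\mathcal L$ is nonnegative on all vectors $(\sigma,y,z)$ in the kernel of $G'$.

The first and second derivatives of $\mathcal L$ and $G$ are bounded uniformly in $N$. Those which involve $y$ but not $\sigma$ are $O(h)$, because $y$ acts on one cell. Differentiating \eqref{ds} gives $\mathcal L_{\sigma y}=D_j'(v)+o(1)$. Take $\sigma=\sqrt h$ and
\[
z=-G_z^{-1}(G_\sigma\sigma+G_yy)=O(\sqrt h).
\]
The value of the Hessian on this vector is $-2\sqrt h\,(1+o(1))+O(h)$. It is negative for large $N$, which is a contradiction.
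\end{proof}

Thus, near $\bar u$ and for large $N$, a regular stationary point which has one of these transitions inside a cell has a direction of negative curvature. An accurate solution of the first order conditions there is not a minimizer.

\section{Penalizing the control increments}\label{secPen}

The penalty \eqref{pen} spreads a jump of the control over about $\sqrt\gamma$ cells. We first show that no bounded number of cells is enough. The control now takes intermediate values near a transition, so we need transversality for all of them.

\begin{itemize}
\item[\bf(H7)] For every $v\in U$ we have $(\bar x(\bar s_j),v)\in O^{q_j}$ at all transitions, and $(\bar x(t),v)\in O^0$ on the closed sliding arcs. In particular there are no exits.
\end{itemize}

\begin{theorem}\label{thmBounded}
Assume {\rm(H1)}, {\rm(H2)}, {\rm(H4)}, {\rm(H6)}, {\rm(H7)} and \eqref{hc}, and let $\cB\ne\emptyset$. For every $\Gamma>0$, the existence statement of Theorem \ref{thmPin} and its parts {\rm(i)} and {\rm(ii)} hold for all $\gamma\in[0,\Gamma]$, with $c$ depending on $\Gamma$.
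\end{theorem}

\begin{proof}
Steps 1, 2 and 5 of the proof of Theorem \ref{thmPin} use only boundedness of $\gamma$. The regularity proved in Step 3 now follows from (H7) and Step 1. The derivation of \eqref{Dneg} is unchanged. It remains to show that \eqref{Dneg} is impossible.

Suppose that $s_j>\tau_j$ along a sequence of minimizers with $c\to0$. Pass to a subsequence such that $\gamma\to\gamma_\infty$ and, for each $i\in\mathbb Z$, the value of $u$ on $[\tau_j+ih,\tau_j+(i+1)h)$ tends to some $v_i$. Then $D_j(v_0)\le0$. By \eqref{hc} we may subtract one constant from $H_j^-$ and $H_j^+$ so that both have minimum zero. For $w\in U^{\mathbb Z}$ put
\[
\mathcal F(w)=\sum_{i<0}H_j^-(w_i)+\sum_{i\ge0}H_j^+(w_i)+\frac{\gamma_\infty}2\sum_i|w_{i+1}-w_i|^2\in[0,\infty].
\]
Divide \eqref{comp} by $h$, and recall that $(s_j-\tau_j)/h\to0$. We find that no change of finitely many entries of $v=(v_i)$ decreases the sum of the affected terms of $\mathcal F$.

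Replace $v_i$ by $u_j^-$ for $-M\le i<0$ and by $u_j^+$ for $0\le i\le M$. Letting $M\to\infty$ gives $\mathcal F(v)\le\frac32\Gamma(\operatorname{diam}U)^2$. By uniqueness of $u_j^\pm$, every sequence with finite $\mathcal F$ tends to $u_j^\pm$ as $i\to\pm\infty$. If $w$ is such a sequence, replace $v_i$ by $w_i$ for $|i|\le M$. The two connecting terms tend to zero as $M\to\infty$, so $\mathcal F(v)\le\mathcal F(w)$. Hence $v$ is a global minimizer of $\mathcal F$.

The shifted sequence $\tilde v_i=v_{i+1}$ satisfies
\[
\mathcal F(\tilde v)=\mathcal F(v)+D_j(v_0)\le\mathcal F(v).
\]
Therefore $D_j(v_0)=0$, and $\tilde v$ is a minimizer too. Let $y$ be parallel to the smallest face containing $v_0$. Varying the entry $v_0=\tilde v_{-1}$ in the two sequences gives
\[
(H_j^+)'(v_0)y=\gamma_\infty(v_1-2v_0+v_{-1})\cdot y=(H_j^-)'(v_0)y .
\]
So $D_j'(v_0)y=0$ for all such $y$, contrary to (H6). If $s_j<\tau_j$, we have $D_j(v_{-1})\ge0$ and use the opposite shift.
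\end{proof}

We turn to the case $\gamma\to\infty$. There is now no reference control and no prescribed mode sequence, and (H1)--(H7) are replaced by one structural hypothesis.

\begin{itemize}
\item[\bf(F)] The field $f^1$ is affine in $u$. The difference $f^2-f^1=b(x)$ does not depend on $u$, and $g_xb<0$ on $\Sigma$. Both fields grow at most linearly in $x$, locally uniformly in $u$. The function $L$ is convex in $u$. There is no endpoint constraint, and $\phi$ need only be locally Lipschitz.
\end{itemize}

This describes one dry friction contact whose friction bound does not depend on the control. Endpoint constraints may be included in $\phi$ as an exact penalty, as in the algorithm of \cite{PS1}. The trajectories of a control are the solutions of
\[
x'=f^1(x,u)+\alpha b(x),\qquad\alpha(t)\in[0,1],
\]
with $\alpha=0$ where $g(x)<0$ and $\alpha=1$ where $g(x)>0$. Filippov's uniqueness theorem \cite[\S10, Theorem 2]{Fil} gives forward uniqueness for smooth fields if, at each point of $\Sigma$, at least one of the inequalities $a^1>0$, $a^2<0$ holds. Under (F) it applies on every cell, so a step control has only one trajectory.

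An \emph{adjoint arc} for $(x,\alpha,u)$ is a function which satisfies, for almost every $t$,
\begin{gather}
\lambda(t)=\zeta+\int_t^{t_f}\bigl[L_x+\lambda(f^1_x+\alpha b_x)\bigr]dt'+\int_{[t,t_f]}g_x(x)\,d\mu,\label{madj}\\
\alpha(1-\alpha)\,\lambda b(x)=0.\label{slack}
\end{gather}
Here $\zeta$ belongs to the Clarke subdifferential $\partial\phi(x(t_f))$ \cite{Cla}, and $\mu$ is a finite signed measure supported in $\{t:g(x(t))=0\}$. Put
\[
H(t,v)=L(x,v)+\lambda\bigl(f^1(x,v)+\alpha b(x)\bigr).
\]
We call $u$ an \emph{extremal} if, for some trajectory and adjoint arc,
\begin{equation}\label{ext}
H(t,u(t))=\min_{v\in U}H(t,v)=\text{const}\qquad\text{for almost every }t.
\end{equation}

For a regular control and smooth $\phi$, these conditions give the hybrid minimum principle, including continuity of the Hamiltonian. Indeed, on a sliding arc $(s_j,s_{j+1})$ we have $\lambda b=0$, so $H=L+\lambda f^0$. Subtracting $\mu([t,s_{j+1}])\,g_x(x(t))$ from $\lambda(t)$ there leaves $L+\lambda f^0$ unchanged and produces a solution of \eqref{adj}.

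For $u\in\cU_N$ put $d_k=u_{k+1}-u_k$, with $d_{-1}=d_{N-1}=0$. We call $u$ \emph{stationary with tolerance $\eta$} for $\mathbf P_N^\gamma$ if
\begin{equation}\label{stat}
p_k+r_k+\nu_k=\gamma(d_k-d_{k-1}),\qquad k=0,\dots,N-1,
\end{equation}
where $(hp_k)_k\in\partial J(u)$, the vector $\nu_k$ is in the normal cone to $U$ at $u_k$, and $|r_k|\le\eta$. The case $\eta=0$ is Clarke stationarity, which holds at every local minimizer.

\begin{theorem}\label{thmCure}
Assume {\rm(F)}. Let $\gamma_N\to\infty$ and $\varepsilon_N=\gamma_Nh^2\to0$. Let $u^N$ be stationary with tolerance $\sqrt{\varepsilon_N}$ for $\mathbf P_N^{\gamma_N}$. Then every $L^1$ accumulation point of $(u^N)$ is an extremal. If $L$ is strictly convex in $u$, the sequence is relatively compact in $L^1$.
\end{theorem}

The tolerance is much larger than $h$, so errors of order $h$ in the $p_k$ do no harm. We first describe $\partial J$. The use of smoothing to obtain an adjoint arc of bounded variation follows \cite{SA}; see also \cite{Bar}. The additional information we need is \eqref{Hjump}.

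\begin{lemma}\label{lemAdj}
Assume {\rm(F)}. Then $J$ is locally Lipschitz on the step controls, and there is a constant $C$, independent of $N$, with the following property. For every $u\in\cU_N$ and $(hp_k)_k\in\partial J(u)$ there is an adjoint arc with $\|\lambda\|_\infty+\|\mu\|\le C$, such that $p_k$ is the mean of $H_v(\cdot,u_k)$ over $I_k$, the function $H(\cdot,u_k)$ equals a constant $\hat H_k$ almost everywhere on $I_k$, and
\begin{equation}\label{Hjump}
p_k\cdot d_k-\omega_k|d_k|\le\hat H_{k+1}-\hat H_k\le p_{k+1}\cdot d_k+\omega_k|d_k|
\end{equation}
for some $\omega_k\ge0$ with $\sum_k\omega_k\le C$.

If a sequence of such controls converges in $L^1$, then along a subsequence $x$ converges uniformly, and $\alpha$ and $\lambda$ converge in $L^1$, to a trajectory and an adjoint arc of the limit control.
\end{lemma}

\begin{proof}
\emph{Smoothed problem.} Let $S$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with $S'>0$ in between. Replace $\alpha$ by $S(g(x)/\delta)$, and replace $\phi$ by its mollification at scale $\delta$. The resulting cost $J^\delta$ is continuously differentiable. For controls with values in a bounded neighborhood of $U$, the states stay in a fixed compact set. The adjoint variable satisfies \eqref{madj} with a bounded terminal value and with
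\[
d\mu=\dot\mu\,dt,\qquad\dot\mu=\delta^{-1}S'(g/\delta)\,\lambda b .
\]
For small $\delta$ we have $g_xb\le-\beta<0$ wherever $\dot\mu\neq0$. Since $\dot\mu$ has the sign of $\lambda b$,
\[
-|\lambda b|'\le-\beta|\dot\mu|+C(1+|\lambda|),\qquad-|\lambda|'\le C|\dot\mu|+C(1+|\lambda|).
\]
Add a large multiple of the first inequality to the second, and apply Gronwall's inequality backwards in time. This gives $\|\lambda\|_\infty+\|\mu\|\le C$, so the variation of $\lambda$ is bounded too. For each $\eta>0$, $S'$ is bounded below by a positive number where $\eta\le S\le1-\eta$. The bound on $\mu$ therefore gives $\int\alpha(1-\alpha)|\lambda b|\,dt\to0$ as $\delta\to0$.

On each cell the state and adjoint equations form an autonomous Hamiltonian system, so $H$ is constant there. The component $k$ of $\nabla J^\delta$ is $hp_k=\int_{I_k}H_v\,dt$. The part of $H$ which depends on the control is the convex function
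\begin{equation}\label{Q}
Q(t,v)=L(x(t),v)+\lambda(t)f_u^1(x(t))v .
\end{equation}
Hence $\hat H_{k+1}-\hat H_k=Q(t_{k+1},u_{k+1})-Q(t_{k+1},u_k)$ lies between $Q_v(t_{k+1},u_k)d_k$ and $Q_v(t_{k+1},u_{k+1})d_k$. This gives \eqref{Hjump}, with $\omega_k$ a fixed multiple of the variation of $(x,\lambda)$ on $[t_k,t_{k+2}]$.

\emph{Passage to the limit.} Let $u^i\to u$ in $L^1$. Let $(x^i,\alpha^i,\lambda^i,\mu^i)$ be either smoothed solutions with $\delta_i\to0$, or exact trajectories with adjoint arcs satisfying the stated bounds. Along a subsequence, $x^i\to x$ uniformly, $\lambda^i\to\lambda$ in $L^1$, and $\alpha^i$ and $\mu^i$ converge weakly$^*$ to $\alpha$ and $\mu$. Near a time at which $g(x)\ne0$, eventually $\mu^i$ vanishes and $\alpha^i$ has the required value $0$ or $1$. Thus $(x,\alpha)$ is a trajectory, $\mu$ has the required support, and \eqref{madj} holds. The inclusion $\zeta\in\partial\phi(x(t_f))$ follows from convexity and upper semicontinuity of $\partial\phi$.

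The convergence of $\alpha^i$ is strong. Put $y^i=g(x^i)$ and $y=g(x)$. The primitives of $S(\cdot/\delta)$ which vanish at $-\infty$ converge uniformly to the positive part. So in both cases
\[
\int_0^{t_f}\alpha^i(y^i)'dt\to y(t_f)^+-y(0)^+=\int_0^{t_f}\alpha y'dt .
\]
Insert $(y^i)'=a^1(x^i,u^i)+\alpha^i(g_xb)(x^i)$, and use the strong convergence of the first term. This gives
\[
\int_0^{t_f}(g_xb)(x)\,(\alpha^i-\alpha)^2dt\to0 .
\]
On $\{y\ne0\}$ we have pointwise convergence, and on $\{y=0\}$ we have $g_xb\le-\beta$. Hence $\alpha^i\to\alpha$ in $L^1$, and \eqref{slack} follows. This proves the last assertion of the lemma.

\emph{Subgradients.} Fix $N$. By uniqueness of trajectories, $J^\delta\to J$ locally uniformly. The gradients are locally bounded, so $J$ is locally Lipschitz. By the previous paragraphs, every limit of $\nabla J^\delta(u^\delta)$ with $u^\delta\to u$ and $\delta\to0$ has the asserted representation. The vectors which have such a representation form a convex set, since for fixed $(x,\alpha,u)$ all conditions are convex in $(\lambda,\mu,\zeta,\omega)$.

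Let $J$ be differentiable at $u'$. There is a $C^1$ function $\varphi$ with $\nabla\varphi(u')=\nabla J(u')$ such that $J-\varphi$ has a strict local minimum at $u'$. Then $J^\delta-\varphi$ has local minimizers $u^\delta\to u'$, and $\nabla J^\delta(u^\delta)\to\nabla J(u')$. The set $\partial J(u)$ is the convex hull of the limits of such gradients $\nabla J(u')$ as $u'\to u$ \cite[Theorem 2.5.1]{Cla}. A diagonal argument completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmCure}]
For each $N$, choose an adjoint arc $\lambda^N$ which represents the vectors $p_k$ of \eqref{stat} as in Lemma \ref{lemAdj}. Then $|p_k+r_k|\le M$ with $M$ independent of $N$. We write $\gamma$ and $\varepsilon$ for $\gamma_N$ and $\varepsilon_N$.

\emph{Step 1: the increments are small.} Put $u_{-1}=u_0$ and $u_N=u_{N-1}$. Equation \eqref{stat} says that $u_k$ is the projection onto $U$ of
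\[
\frac{u_{k-1}+u_{k+1}}2-\frac{p_k+r_k}{2\gamma}.
\]
The first term lies in $U$, so $|d_k-d_{k-1}|\le M/\gamma$. Suppose that $|d_k|=\vartheta>0$. Then the component of $d_{k+i}$ along $d_k$ is at least $\vartheta/2$ for $0\le i\le\vartheta\gamma/(2M)$. These indices do not reach $N-1$, because $d_{N-1}=0$. Summing gives $\vartheta^2\gamma/(4M)\le\operatorname{diam}U$. Therefore
\begin{equation}\label{small}
\max_k|d_k|\le C\gamma^{-1/2}.
\end{equation}

\emph{Step 2: the minimum condition.} From any subsequence select a further one along which $x^N$ converges uniformly and $\lambda^N$ converges in $L^1$. Let $Q^N$ and $Q$ be the functions \eqref{Q} for the terms and for the limit. By \eqref{stat}, $u^N$ minimizes over $\cU_N$ the convex function
\[
w\mapsto\int_0^{t_f}Q^N(t,w)\,dt+R_\gamma(w)+h\sum_kr_k\cdot w_k .
\]
Compare it with the cell averages of a Lipschitz $w\in\cU$, for which $R_\gamma(w_N)=O(\varepsilon)$. Such $w$ are dense in $\cU$ in the $L^1$ norm, so
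\[
\limsup\Bigl[R_\gamma(u^N)+\int_0^{t_f}Q(t,u^N)\,dt\Bigr]\le\int_0^{t_f}\min_{v\in U}Q(t,v)\,dt .
\]
Hence $R_\gamma(u^N)\to0$, and $Q(t,u^N)-\min_UQ(t,\cdot)\to0$ in $L^1$. Every $L^1$ limit of the $u^N$ therefore satisfies the minimum condition. If $L$ is strictly convex in $u$, the minimizer of $Q(t,\cdot)$ is unique, and a subsequence of $u^N$ converges to it almost everywhere. This proves the compactness statement.

\emph{Step 3: the Hamiltonian is constant.} Put $T_k=\gamma|d_k|^2/2$, so that $h\sum_kT_k=R_\gamma(u^N)$. The normal vectors satisfy $\nu_k\cdot d_k\le0\le\nu_{k+1}\cdot d_k$. From \eqref{stat} we obtain
\begin{align*}
p_k\cdot d_k&\ge\gamma(d_k-d_{k-1})\cdot d_k-\sqrt\varepsilon\,|d_k|\ge T_k-T_{k-1}-\sqrt\varepsilon\,|d_k|,\\
p_{k+1}\cdot d_k&\le\gamma(d_{k+1}-d_k)\cdot d_k+\sqrt\varepsilon\,|d_k|\le T_{k+1}-T_k+\sqrt\varepsilon\,|d_k| .
\end{align*}
Insert these bounds into \eqref{Hjump} and sum over $k<l$. Both sums telescope, and
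\[
|\hat H_l-\hat H_0|\le T_l+C\max_k|d_k|+\sqrt\varepsilon\sum_k|d_k| .
\]
By the Cauchy--Schwarz inequality, the last term is at most $(2t_fR_\gamma(u^N))^{1/2}$. With \eqref{small} and Step 2 we get
\[
h\sum_l|\hat H_l-\hat H_0|\le R_\gamma(u^N)+C\gamma^{-1/2}+CR_\gamma(u^N)^{1/2}\to0 .
\]
If $u^N\to u$ in $L^1$ along a subsequence, the last part of Lemma \ref{lemAdj} provides a limiting trajectory and adjoint arc. The Hamiltonians converge in $L^1$ to $H(t,u(t))$, which is therefore constant almost everywhere. Together with Step 2 this is \eqref{ext}.
\end{proof}

Table \ref{tab} collects the three regimes. The choice $\varepsilon=h$, for instance, falls in the last one. It adds a convex quadratic term to the cost and needs no knowledge of the mode sequence.

\begin{table}[ht]
\caption{Behavior of $\mathbf P_N^\gamma$ as $N\to\infty$, with $\varepsilon=\gamma h^2$. In the first two rows $\bar u$ is a stable solution with $\ell\ge1$ jumps at transitions.}\label{tab}
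\centering
\begin{tabular}{lll}
\hline
Penalty weight & Further hypotheses & Result\\
\hline
$0\le\varepsilon\le ch^2$, $c$ small & none & at least $c_0N^\ell$ pinned minimizers\\
$\varepsilon=O(h^2)$ & (H6), (H7) & at least $c_0N^\ell$ pinned minimizers\\
$h^2\ll\varepsilon\ll1$ & (F) & $L^1$ limits of stationary points are extremals\\
\hline
\end{tabular}
\end{table}

\section{Examples}\label{secEx}

Both examples concern the velocity $x$ of a unit mass with Coulomb friction:
\[
x'\in u-\operatorname{Sign}(x),\qquad t_f=2 .
\]
Here $g(x)=x$, $f^1=u+1$, $f^2=u-1$ and $f^0=0$.

\medskip\noindent{\bf Example 1} (reversal of the velocity). Let $x(0)=-3$, $U=[5/4,6]$ and
\[
J(u)=\frac12\int_0^2u^2dt-4x(2).
\]
Every control is regular and has one crossing, at the time $s$ given by $\int_0^s(u+1)\,dt=3$. Completing squares gives
\begin{equation}\label{exJ}
J(u)=V(s)+\frac12\int_0^s\Bigl(u+1-\frac3s\Bigr)^2dt+\frac12\int_s^2(u-4)^2dt,\qquad V(s)=\frac92\Bigl(s+\frac1s\Bigr)-11 .
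\end{equation}
For $3/7<\tau<4/3$ let $u_\tau$ equal $3/\tau-1$ before $\tau$ and $4$ after it. By \eqref{exJ}, the unique optimal control is $u_1$, with cost $-2$.

It is also the only extremal. After the crossing an extremal has $\lambda=-4$, $u=4$ and $H=-4$. Before the crossing $\lambda$ is constant, and $\min_{v\in U}(v^2/2+\lambda(v+1))$ is strictly increasing in $\lambda$. This minimum equals $-4$ only for $\lambda=-2$, which gives $u=2$.

Each $u_\tau$ satisfies (H1), (H2), (H5) and (H7). It satisfies (H4) because $\Phi(s,u)$ differs from the right-hand side of \eqref{exJ} by $O(|G(s,u)|)$. With $a=3/\tau$ we have
\[
D(v)=(5-a)v-3-a,\qquad D(u^-)=-a^2+5a-8<0,\qquad D(u^+)=17-5a .
\]
By Theorem \ref{thmPin}, $u_\tau$ is a limit of local minimizers of $\mathbf P_N^0$ for every $\tau\in(15/17,4/3)$. By Theorem \ref{thmConv}(i), it is not such a limit if $\tau<15/17$. For $\tau=1$ we have $D(v)=2v-6$, so (H6) holds, and $u_1$ is a stable solution.

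The pinning is felt from a smooth initial guess. Consider the projected subgradient flow of $J$ on $\cU_N$ in the $L^2$ metric, started from $u\equiv4$, where $s=3/5$. Since $J=\frac12\int(u-4)^2dt-8s+4$, the gradient at a control with $s$ inside a cell consists of the cell averages of
\[
u-4+\frac{8}{u(s)+1}\,\mathbf 1_{[0,s]} .
\]
In particular $u\le4$ along the flow. Let $t_k$ be the first node greater than $15/17$, with $N$ so large that $t_k<1$. Put $Y=\int_0^{t_k}(u+1)\,dt-3$, so that $s>t_k$ exactly when $Y<0$. As long as $Y\ge0$, the control remains equal to $4$ after $t_k$. Just after a first passage into $\{Y<0\}$ we would therefore have $u_k$ close to $4$ and, whenever $Y<0$,
\[
\dot Y\ge\Bigl(5-\frac8{u_k+1}\Bigr)t_k-3>0 .
\]
This is impossible. Hence the crossing time never exceeds $t_k$, and the cost never falls below $V(t_k)$. As $N\to\infty$, this bound tends to $-2+6/85$, which is above the optimal value.

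The example also shows that the threshold in Theorem \ref{thmCure} is exact.

\begin{corollary}\label{corSharp}
Let $\gamma_N\ge0$ and $\gamma_Nh^2\to0$. The following are equivalent.
\begin{itemize}
\item[(i)] $\gamma_N\to\infty$.
\item[(ii)] For every problem satisfying {\rm(F)}, all $L^1$ accumulation points of all sequences of local minimizers of $\mathbf P_N^{\gamma_N}$ are extremals.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{thmCure} shows that (i) implies (ii). Suppose that $\gamma_N$ is bounded along a subsequence. Apply Theorem \ref{thmBounded} to $u_1$ in Example 1, with nodes $\tau\to\tau_*$, where $\tau_*\ne1$ is close to $1$. The pair $(\tau,u_\tau)$ belongs to the set $\cS$ in the construction of $u^\tau$. Therefore
\[
J(u^\tau)\le J_{\gamma_N}(u_\tau)=V(\tau)+O(h).
\]
By \eqref{exJ}, $u^\tau\to u_{\tau_*}$ in $L^1$, and $u_{\tau_*}$ is not an extremal.
\end{proof}

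\noindent{\bf Example 2} (exit from sliding motion). Let $x(0)=0$, $U=[-M,M]$ with $M>2$, and $J(u)=\frac12\int_0^2u^2dt$, with the constraint $x(2)=1$. Every feasible control satisfies
\[
1\le\int_0^2(u-1)^+dt\le\frac14\int_0^2u^2dt,
\]
so $J\ge2$. For $0<\tau<2-1/(M-1)$, let $u_\tau$ equal $0$ before $\tau$ and $u^+=1+1/(2-\tau)$ after it. The mass sticks until the time $\tau$, and
\[
J(u_\tau)=\frac{(3-\tau)^2}{2(2-\tau)} .
\]
Thus $u_1$ is optimal. The Hamiltonians of $u_\tau$ are $H^-(v)=v^2/2$ and $H^+(v)=v^2/2-u^+(v-1)$. Hypotheses (H1), (H2) and (H4) are checked as in Example 1, and (H3) is empty. By Theorem \ref{thmPin}, every $u_\tau$ is a limit of local minimizers of $\mathbf P_N^0$. The limiting costs cover the interval $[2,M^2/(2M-2))$. Their ratio to the optimal cost is therefore unbounded as $M$ grows.

\section{Conclusions}

Switch detection makes the reduced gradients accurate, but a fixed control grid introduces an error of its own. Under (H1)--(H4), the continuity condition for the Hamiltonian is weakened to a pair of inequalities at crossings and entries where the control jumps, and it is lost at exits. For systems satisfying (F), a vanishing penalty $\frac\varepsilon2\int|u'|^2$ restores it for all problems exactly when $\varepsilon/h^2\to\infty$. This plays the same role for the control grid as the condition of \cite{SA} on the step size and the smoothing of the vector field plays for the integration grid.

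Theorem \ref{thmCure} yields extremals, which need not be optimal. We have not treated several switching surfaces, spline parametrizations or movable control nodes. It also remains open whether Theorem \ref{thmCure} holds when $f^2-f^1$ depends on the control.

\end{document}
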